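# The number of stages used by the multistage rank nearest neighbor rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $m$-stage rank nearest neighbor rule compares successive left and right neighbors of an observation until their labels agree. We study how long this takes for an i.i.d. sample from a mixture of $s$ univariate densities, in the worst case over all mixtures and sample sizes. For two classes the expected number of stages is at most 7. For three classes its worst-case order is exactly $\log m$. The worst-case probability that all $m$ stages are tied has order exactly $1/m$ for two or three classes, and at least $(\log m)/m$ for four or more. We also give a fixed three-class mixture with zero Bayes error for which, with no limit on the number of stages, the expected number of stages tends to infinity with the sample size.

*Keywords:* Classification; Rank nearest neighbor; Distribution-free bound; Ties; Monochromatic sums

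## 1. Introduction

Consider $s\ge2$ univariate populations $\omega_1,\dots,\omega_s$ with densities $f_l$ and prior probabilities $\xi_l\ge0$. A labeled training sample of size $n$ and an observation $Z$ are drawn independently from the mixture $g=\sum_l\xi_lf_l$. The task is to label $Z$.

The nearest neighbor rule (Cover and Hart, 1967) does this by means of distances. Anderson (1966) suggested a rule that needs only ranks, and Das Gupta and Lin (1980) analyzed it for two populations. Building on their work, Bagui and Pal (1995) studied the limiting error rate of the following $m$-stage univariate rank nearest neighbor ($m$-URNN) rule for $s$ populations.

***m*-URNN Algorithm**

Sort the training sample together with $Z$. For $j=1,\dots,m$:

1. If $Z$ lacks a $j$th neighbor on one side, stop and use a fixed convention, not depending on $m$.
2. If the $j$th left and right neighbors have the same label, stop and give $Z$ that label.
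3. Otherwise stage $j$ is *tied*. If $j=m$, choose one of the two labels at random.

Let $\rho$ be the number of consecutive tied stages, starting from the first, when no limit $m$ is imposed. The rule uses $T_m=\min(\rho+1,m)$ stages, and it reaches the random choice in step 3 exactly when $\rho\ge m$. How large can the cost and the chance of this unresolved tie be? Define

$$\mu_s(m)=\sup \mathrm E\,T_m,\qquad \tau_s(m)=\sup \mathrm P(\rho\ge m),$$

where the suprema run over all $n$ and all mixtures of $s$ densities.

Bagui and Pal charge the rule $m$ stages in their cost analysis, and suggest informally that it uses about $m/2$ on average. Fixing the mixture and $m$ and letting $n\to\infty$ gives a different picture. The neighboring labels then become independent draws from the posterior distribution at $Z$, so the limiting tie probability is at most $(1-1/s)^m$ and the limiting mean of $T_m$ is at most $s$. Table 1 lists the finite-sample answers proved here. Logarithms are natural, and $c,C$ denote positive absolute constants.

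Table 1
Worst-case behavior of the $m$-URNN rule as $m\to\infty$

| Populations | Tie probability $\tau_s(m)$ | Mean number of stages $\mu_s(m)$ |
|---|---|---|
| $s=2$ | $(2+o(1))/m$ | at most $7$ |
| $s=3$ | $\Theta(1/m)$ | $\Theta(\log m)$ |
| $s\ge4$ | between $c(\log m)/m$ and $4(s/m)^{2^{1-s}}$ | at least $c\log m$ |

The closest earlier work we know is in combinatorial number theory. A rank $a$ at which every stage is tied is one for which $2a$ is not a sum of two distinct nearby ranks with the same label. Answering a question of Roth, Erdős, Sárközy and Sós (1989) showed that in any $s$-coloring of the positive integers, only $O(x^{1-2^{-s-1}})$ even numbers up to $x$ fail to be sums of two distinct integers of one color. See Kościuszko (2026) for a recent account. Their argument supplies the upper bound in the last row of Table 1, but for three populations it gives only $O(m^{-1/4})$. In fact no argument valid for arbitrary label sequences can give $O(1/m)$ (Remark 3.1). Banakh and Chervak (2010) study centers of monochromatic symmetry in higher-dimensional groups by topological methods.

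Section 2 treats two populations. Section 3 proves the upper bounds for three populations, which are the main result. Section 4 gives the lower bounds and treats $s\ge4$, and Section 5 concludes.

## 2. Ties and stages for two populations

Put $N=n+1$. Let $X_{(1)}<\dots<X_{(N)}$ be the pooled observations, including $Z$, and let $y_1,\dots,y_N$ be their true labels. For a rank $a$, let $\rho(a)$ be the largest $r\le\min(a-1,N-a)$ such that $y_{a-j}\ne y_{a+j}$ for $1\le j\le r$. Call $a$ *interior* if $m<a\le N-m$.

We begin with two lemmas that hold for every $s$.

**Lemma 2.1.** *We have*

$$\mathrm P(\rho\ge m)=\frac1N\,\mathrm E\,\#\{a:\rho(a)\ge m\},\qquad \mathrm E\rho=\frac1N\,\mathrm E\sum_a\rho(a).\tag{1}$$

*Moreover, if $\ell\le2m$ and a set of interior ranks has at most $q$ members among any $\ell$ consecutive ranks, then it has at most $qN/\ell$ members.*

**Proof.** By exchangeability, the rank of $Z$ is uniform and independent of $(y_1,\dots,y_N)$. This gives (1). If there are interior ranks, they can be covered by $\lceil(N-2m)/\ell\rceil\le N/\ell$ intervals of $\ell$ ranks. □

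A *block* is a pair of consecutive ranks.

**Lemma 2.2.** *Fix blocks, no two of which overlap or are adjacent. Given the observations and labels at all other ranks, the blocks are independent. For each block and any labels $\alpha\ne\beta$, the conditional probability that it contains both labels is at most the conditional probability that it reads $\alpha\alpha$ or $\beta\beta$.*

**Proof.** The sorted labeled sample has density $N!\prod_i\xi_{y_i}f_{y_i}(x_i)$ on $x_1<\dots<x_N$. Hence the blocks are conditionally independent, and each consists of two independent draws, sorted, from the mixture restricted to the gap containing it. If $q_\alpha$ is the probability of label $\alpha$ in that gap, the assertion is $2q_\alpha q_\beta\le q_\alpha^2+q_\beta^2$. □

**Theorem 2.1.** *For two populations:*

(i) *$\tau_2(m)\le2/(m+1)$ for every $m$, and $m\tau_2(m)\to2$;*

(ii) *$\mu_2(m)\le7$ for every $m$.*

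**Proof.** (i) Suppose $a_1<a_2<a_3\le a_1+m$ all satisfy $\rho(a_i)\ge m$. The three ranks

$$a_1+a_2-a_3,\qquad a_1-a_2+a_3,\qquad -a_1+a_2+a_3$$

have pairwise midpoints $a_1,a_2,a_3$, and their half-distances lie between $1$ and $m$. They would need three different labels. Thus any $m+1$ consecutive ranks include at most two with $\rho(a)\ge m$, and Lemma 2.1 gives the upper bound.

For the lower bound, take $g$ uniform on $[0,m]$, with labels alternating on unit cells, and let $N=m\lceil m+m^{2/3}\rceil$. By Chebyshev's inequality, a given cell holds at least $m+1$ observations with probability $1-o(1)$. When two adjacent cells do, the last rank in the left cell and the first rank in the right cell both have $\rho(a)\ge m$. By (1), $\mathrm P(\rho\ge m)\ge(2-o(1))(m-1)/N$.

(ii) The sum $\sum_a\rho(a)$ counts the pairs $i<a$ with $\rho(a)\ge a-i$. Fix $i$. By (1), it suffices to show that the expected number of such $a$ is at most 6.

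Let $p_1<p_2<\cdots$ be the *changes* from $i$ onward, that is, the indices $p\ge i$ with $y_p\ne y_{p+1}$. Suppose $\rho(a)\ge a-i$ and the string $y_i\cdots y_{a-1}$ contains $k$ changes. The string $y_{a+1}\cdots y_{2a-i}$ is its reversed complement, so

$$p_{k+1}\in\{a-1,a\},\qquad p_{k+1+t}=2a-1-p_{k+1-t}\quad(1\le t\le k).\tag{2}$$

For $k=0$ there are at most two choices of $a$.

For $k\ge1$ the only candidate is $a=(p_k+p_{k+2}+1)/2$. It is known once the labels have been read through rank $p_{k+2}+1$. At that moment (2) prescribes the changes $p_{k+4},p_{k+6},\dots$, which occupy $\lfloor(k-1)/2\rfloor$ disjoint unread blocks. By Lemma 2.2, a block contains a change with probability at most $1/2$ given all earlier labels. The expected number of $a$ is therefore at most

$$2+\sum_{k\ge1}2^{-\lfloor(k-1)/2\rfloor}=6.\qquad\square$$

## 3. Upper bounds for three populations

Identify the labels with the residues modulo 3, and fix $m$. An interior rank $a$ has an *agreement at $j$* ($1\le j\le m$) if $y_{a-j}=y_{a+j}$. It has a *swap at $j$* ($1\le j<m$) if

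$$y_{a-j}\ne y_{a+j},\qquad y_{a-j-1}=y_{a+j},\qquad y_{a+j+1}=y_{a-j}.$$

At a swap, stages $j$ and $j+1$ are both tied and the two sides exchange labels. Let $d(a)$ be the total number of agreements and swaps of $a$.

We show that in any label sequence few ranks have small $d(a)$. We then show that in a random sample, many swaps are unlikely to occur without an agreement.

We use the standard lifting of three colors to integer heights, familiar from the ice model. Choose integers $h(i)\equiv y_i\pmod3$ with $|h(i+1)-h(i)|\le1$. Write $\sigma_a(x)=2a-x$.

The *cuts* of an interior rank $a$ are the following half-integers:

- $a\pm\frac12$;
- $a\pm(j-\frac12)$ and $a\pm(j+\frac12)$, for each agreement at $j$;
- $a\pm(j+\frac12)$, for each swap at $j$.

There are at most $4d(a)+2$ cuts. An interval of integers $I\subset[a-m,a+m]$ is *$a$-regular* if it has at least two elements and no cut of $a$ lies between its endpoints.

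**Lemma 3.1.** *If $I$ is $a$-regular, there is a number $w\in3\mathbb Z+\frac32$ such that*

$$|h(\sigma_ax)-h(x)-w|=\tfrac12\qquad\text{for all }x\in I.\tag{3}$$

*In particular, all the increments $h(\sigma_ax)-h(x)$, $x\in I$, have the sign of $w$ and absolute value at least 1.*

**Proof.** The interval lies strictly on one side of $a$ and corresponds to consecutive stages with no agreement and no swap between them. Put $D_j=h(a+j)-h(a-j)$. On these stages $D_j$ is not divisible by 3, and $|D_{j+1}-D_j|\le2$.

Thus $\lfloor D_j/3\rfloor$ can change only if $\{D_j,D_{j+1}\}=\{3q-1,3q+1\}$ for some $q$. In that case the two heights move by one unit in opposite directions and their residues are exchanged, which is a swap. Hence all the $D_j$ lie in one set $\{3q+1,3q+2\}$. The increments in (3) are $D_j$ if $I$ is to the left of $a$, and $-D_j$ otherwise. □

**Lemma 3.2.** *Let $k\ge0$ and $M=4k+3$. In any sequence of three labels, an interval of diameter at most $m/5$ contains fewer than $2^{13}M^{11}$ interior ranks with $d(a)\le k$.*

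**Proof.** Suppose $A$ is a set of $2^{13}M^{11}$ such ranks. Each has at most $M-1$ cuts. We shall find a translation whose effect on the height differs by at least 7 between two points, and then show that it can differ by at most 6.

*Step 1: separated centers.* Divide $A$, in increasing order, into $4M$ groups of equal size. Let $\ell$ be the smallest diameter of a group, and let $B$ consist of the first elements of the groups. Distinct elements of $B$ are more than $\ell$ apart.

The cuts of the elements of $B$ divide the interval spanned by the narrowest group into at most $4M^2$ pieces. One piece $J_0$ therefore satisfies

$$|J_0\cap A|\ge\frac{2^{13}M^{11}}{4M\cdot4M^2}=2(2M)^8.$$

It has diameter at most $\ell$ and is $b$-regular for every $b\in B$.

*Step 2: nested reflections.* We construct intervals $J_0\supset J_1\supset\dots\supset J_8$ and points $e_1,\dots,e_8\in A$ such that

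$$J_t\text{ is }e_t\text{-regular},\qquad \sigma_{e_t}J_t\subset J_{t-1},\qquad |J_t\cap A|\ge2(2M)^{8-t}.\tag{4}$$

Write $J_{t-1}=[u,v]$. By symmetry, assume that at least half of its points of $A$ are at most $(u+v)/2$, and let $e_t$ be the largest of these. Then $\sigma_{e_t}[u,e_t]\subset J_{t-1}$. The cuts of $e_t$ divide $[u,e_t]$ into at most $M$ pieces. The piece containing the most points of $A$ serves as $J_t$.

*Step 3: a translation with two very different effects.* Lemma 3.1 attaches a sign to each pair $(e_t,J_t)$. Among $t=2,\dots,8$, four indices $t_1>t_2>t_3>t_4$ have the same sign. Put $a_i=e_{t_i}$. Then

$$\sigma_{a_4}\sigma_{a_3}\sigma_{a_2}\sigma_{a_1}(v)=v+\Delta,\qquad \Delta=2(a_4-a_3+a_2-a_1).$$

Define $\psi(v)=h(v+\Delta)-h(v)$, and take any $x\in J_8$. Apply the four reflections to $x$ in turn. By (4), $\sigma_{a_i}$ acts on a point of $J_{t_i}$, and the final point $x+\Delta$ lies in $J_1$. The four height increments have the same sign, so $|\psi(x)|\ge4$.

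Whenever $v$ and $v+\Delta$ lie in an $a$-regular interval, subtracting two instances of (3) gives

$$\big|\psi\big(\sigma_a(v+\Delta)\big)+\psi(v)\big|\le1,\tag{5}$$

because $\sigma_a(v+\Delta)+\Delta=\sigma_av$. Apply this to $a=e_1$ and $v=x$, and put $x^*=\sigma_{e_1}(x+\Delta)$. We obtain

$$|\psi(x)-\psi(x^*)|\ge7,\qquad x,\ x+\Delta,\ x^*,\ x^*+\Delta\in J_0.\tag{6}$$

*Step 4: the same translation on a reflected copy of $J_0$.* For $b\in B$ put $I_0(b)=\sigma_bJ_0$ and $I_i(b)=\sigma_{a_i}I_{i-1}(b)$. By the triangle inequality, $I_{i-1}(b)$ lies within $(i+1)m/5\le m$ of $a_i$ for $i=1,\dots,4$.

For fixed $i$, replacing $b$ by $b'$ translates $I_{i-1}(b)$ by $\pm2(b-b')$. These intervals are therefore disjoint for different $b$, and each cut of $a_i$ falls inside at most one of them. The four points $a_i$ have at most $4(M-1)<|B|$ cuts in total. Hence there is a $b\in B$ for which $I_{i-1}(b)$ is $a_i$-regular for all four $i$.

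Adding the four instances of (3), we find a number $W$ with $|\psi(u)-W|\le2$ for all $u\in\sigma_bJ_0$. Now (5), with $a=b$, gives

$$|\psi(v)+W|\le3\qquad\text{whenever }v,\ v+\Delta\in J_0.$$

Thus $|\psi(x)-\psi(x^*)|\le6$, contradicting (6). □

The next lemma is where independent sampling enters.

**Lemma 3.3.** *Fix an interior rank $a$. Let $E_k$ be the event that $a$ has no agreement and exactly $k$ swaps. Then*

$$\mathrm P(E_k)\le3\cdot2^{-k/3}\,\mathrm P(d(a)\le2k).$$

**Proof.** For $r=0,1,2$, let $E_{k,r}$ be the part of $E_k$ on which at least $k/3$ swaps occur at indices $j\equiv r\pmod3$. These three events cover $E_k$.

Fix $r$ and consider the blocks $\{a+j,a+j+1\}$ with $1\le j<m$ and $j\equiv r\pmod 3$. Condition on all observations and labels outside these blocks. This fixes every label to the left of $a$. Call block $j$ a *swap block* if there is a swap at $j$, an *agreement block* if there is an agreement at $j$ or $j+1$, and *clean* otherwise. These three cases are mutually exclusive.

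Let $\alpha=y_{a-j}$ and $\beta=y_{a-j-1}$. A swap requires that $\alpha\ne\beta$ and that the block read $\beta\alpha$, whereas $\alpha\alpha$ and $\beta\beta$ both produce an agreement. By Lemma 2.2, the blocks are independent, and each is at least as likely to be an agreement block as a swap block.

Now reveal also which blocks are clean, together with their labels. The remaining blocks are still independent, and each is a swap block with probability at most $1/2$. Form a *completed sequence* by writing $(y_{a-j-1},y_{a-j})$ in each remaining block $j$. Let $G$ be the event that this sequence satisfies the definition of $E_{k,r}$ and has a swap in every remaining block.

The event $G$ is determined by the revealed information. On $G$ there are between $k/3$ and $k$ remaining blocks. The event $E_{k,r}$ occurs exactly when $G$ occurs and all remaining blocks really are swap blocks. Therefore

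$$\mathrm P(E_{k,r})\le2^{-k/3}\,\mathrm P(G).$$

On $G$, pass from the completed sequence to the actual one. Each altered block $j$ loses its swap at $j$. It can create an agreement at $j$ or a swap at $j-1$, but not both. Likewise it can create an agreement at $j+1$ or a swap at $j+1$, but not both. Nothing else changes. Each altered block thus increases $d(a)$ by at most one, so $G\subset\{d(a)\le2k\}$. Summing over $r$ finishes the proof. □

We can now prove the main theorem.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every mixture of three densities and all $n,m\ge1$,*

$$\mathrm P(\rho\ge m)\le\frac Cm,\qquad \mathrm E\,T_m\le1+C(1+\log m).$$

**Proof.** By Lemma 3.2 and Lemma 2.1, with $\ell=\lfloor m/5\rfloor+1$, every label sequence has at most $5\cdot2^{13}(8k+3)^{11}N/m$ interior ranks with $d(a)\le2k$. For interior $a$, the event $\{\rho(a)\ge m\}$ is the union of the $E_k$. Hence (1) and Lemma 3.3 give

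$$\mathrm P(\rho\ge m)\le\frac3N\sum_{k\ge0}2^{-k/3}\sum_{a\text{ interior}}\mathrm P(d(a)\le2k)\le\frac{15\cdot2^{13}}m\sum_{k\ge0}(8k+3)^{11}2^{-k/3}.$$

The series converges. The second bound follows from $\mathrm E\,T_m=1+\sum_{j=1}^{m-1}\mathrm P(\rho\ge j)$. □

**Remark 3.1.** The tie bound in Theorem 3.1 and the bound in Theorem 2.1(ii) both fail for a random rank in an arbitrary sequence. Consider the binary paperfolding words: $u_0$ is empty, and $u_{K+1}$ consists of $u_K$, a 0, and the reversed complement of $u_K$. In $u_K$, each odd multiple $a$ of $2^k$ has $\rho(a)\ge2^k-1$, so the average of $\rho(a)$ is unbounded as $K\to\infty$. Now put $2^K$ copies of a third label in front of $u_K$. The positions $1,2,4,\dots,2^{K-1}$ of $u_K$ then have $\rho(a)\ge m:=2^{K-1}-1$, and they form a proportion of order $(\log m)/m$.

## 4. Lower bounds and the case of four or more populations

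In the constructions of this section $g$ is uniform on $[0,L]$, and an observation $x$ has label $\chi(x)$, where $\chi$ is piecewise constant. The Bayes error is then zero. Values of $\chi$ at its countably many jumps are ignored, and its maximal intervals of constancy are called *cells*.

Sampling disturbs exact symmetry, so we need ties that survive small displacements. Call $z$ an *$(r,\varepsilon)$-center* of $\chi$ if $[z-r,z+r]\subset[0,L]$ and

$$\chi(z-t)\ne\chi(z+t')\qquad\text{whenever }0<t,t'<r\text{ and }|t-t'|<\varepsilon.$$

**Lemma 4.1.** *Let $z_1,\dots,z_p$ be at least $\varepsilon$ apart, and let $z_i$ be an $(r_i,\varepsilon)$-center with $r_i\ge\varepsilon/2$. If $N\ge(10L/\varepsilon)^2$, then with probability at least $1/2$ there are distinct ranks $a_i$ with $\rho(a_i)\ge\lfloor r_iN/(2L)\rfloor$. Consequently $\mathrm E\rho\ge\sum_ir_i/(8L)$.*

**Proof.** Let $F_N$ be the empirical distribution function. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathrm P(\sup|F_N-F|>u)\le2e^{-2Nu^2}$. So with probability at least $1/2$ we have $|LF_N(x)-x|\le\theta$ on $[0,L]$, where $\theta=L/\sqrt N\le\varepsilon/10$.

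On this event put $a_i=NF_N(z_i)$. Since $|a_iL/N-z_i|\le\theta$, these ranks are distinct. For $1\le j\le r_iN/(2L)$ the ranks $a_i\pm j$ exist, because $\theta<r_i/2$. The positive numbers $z_i-X_{(a_i-j)}$ and $X_{(a_i+j)}-z_i$ are both within $2\theta$ of $jL/N$. They are therefore less than $r_i$ and differ by less than $\varepsilon$, so stage $j$ is tied.

Finally, $r_iN/(2L)\ge1$, so its integer part is at least $r_iN/(4L)$. Now apply (1). □

The next construction follows the reflection recursion of the Gray code and of paperfolding. The third label lets us displace the jumps so that the ties become stable.

**Lemma 4.2.** *Let $\chi:[0,L]\to\mathbb Z/3\mathbb Z$ have all cells of length at least $\varepsilon$, and put $\delta=\varepsilon/5$. Then $\chi$ extends to $[0,2L]$ so that:*

(i) *all cells have length at least $\delta$;*

(ii) *$L$ is an $(L,\delta)$-center;*

(iii) *each $(r,\varepsilon)$-center in $(0,L)$ with $r>2\delta$ has its own copy in $(L,2L)$, which is an $(r-2\delta,\delta)$-center.*

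**Proof.** Let the jumps be $L-t_i$, where $0=t_0<t_1<\dots<t_q<t_{q+1}=L$ and $1\le i\le q$. Let $\alpha_i$ be the value of $\chi(L-t)$ for $t_i<t<t_{i+1}$. Put $t_0'=0$, $t_{q+1}'=L$, and

$$t_i'=\begin{cases}t_i-\delta,&\text{if }\alpha_i=\alpha_{i-1}+1,\\ t_i+\delta,&\text{if }\alpha_i=\alpha_{i-1}-1,\end{cases}\qquad1\le i\le q.$$

Give $(L+t_i',L+t_{i+1}')$ the label $\alpha_i+1$. The new cells have length at least $3\delta$, which proves (i).

For (ii), let $t\in(t_i,t_{i+1})$ and $t'\in(t_l',t_{l+1}')$ with $|t-t'|<\delta$. Then $|i-l|\le1$, and we must check that $\alpha_i\ne\alpha_l+1$.

- If $l=i$, this is clear.
- If $l=i+1$, then $t_{i+1}'<t_{i+1}+\delta$. Hence $\alpha_{i+1}=\alpha_i+1$, and $\alpha_l+1=\alpha_i+2\ne\alpha_i$.
- If $l=i-1$, then $t_i'>t_i-\delta$. Hence $\alpha_i=\alpha_l-1\ne\alpha_l+1$.

For (iii), let $\varphi$ be the piecewise linear map with $\varphi(t_i')=t_i$. Then $|\varphi(u)-u|\le\delta$ and $\chi(L+u)=\chi(L-\varphi(u))+1$. A center is necessarily a jump $L-t_i$, and we take $L+t_i'$ as its copy. Points on opposite sides of the copy correspond to points on opposite sides of the original, and each distance changes by at most $2\delta$. Since $\delta+4\delta=\varepsilon$, the assertion follows. □

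Start with the constant label 0 on $[0,1]$ and $\varepsilon=1$. After $K$ applications of Lemma 4.2 we obtain a labeling $\chi_K$ of $[0,2^K]$ whose cells have length at least $5^{-K}$.

The $k$th application creates a center at $2^{k-1}$ with radius $2^{k-1}$. Counting itself, this center has $2^{K-k}$ copies in $\chi_K$. Each is an $(r,5^{-K})$-center with

$$r\ge2^{k-1}-2\sum_{i>k}5^{-i}\ge2^{k-2}.$$

The radii therefore sum to at least $K2^K/4$. By Lemma 4.1, the mixture defined by $\chi_K$ satisfies

$$\mathrm E\rho\ge K/32\qquad\text{whenever }N\ge100^{K+1}.\tag{7}$$

**Theorem 4.1.** *For three populations:*

(i) *$\mu_3(m)\ge(\log m)/150$. Hence $\mu_3(m)=\Theta(\log m)$. Also $\tau_3(m)=\Theta(1/m)$.*

(ii) *There is a fixed mixture with zero Bayes error such that $\mathrm P(\rho=0)\to1$ as $n\to\infty$, and yet $\mathrm E\rho\ge c\log n/(\log\log n)^2$ for all large $n$.*

**Proof.** (i) Take $n=m$, so that $T_m=\rho+1$. The bound is trivial if $N<10^4$. Otherwise use (7) with $K=\lfloor\log_{100}N\rfloor-1$. This gives

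$$\mathrm E\,T_m\ge1+K/32\ge(\log_{100}N)/32\ge(\log m)/150.$$

The two orders of growth now follow from Theorem 3.1, Theorem 2.1(i) and $\tau_3\ge\tau_2$.

(ii) Take $L=1$. For each $i\ge1$, place a rescaled copy of $\chi_{2^i}$ on $[1/(i+1),1/i]$, an interval of length $p_i=1/(i(i+1))$. Lemma 4.1, applied to the centers in this interval with $\varepsilon=p_i10^{-2^i}$, gives

$$\mathrm E\rho\ge2^ip_i/32\qquad\text{whenever }N\ge100^{2^i+1}/p_i^2.$$

The largest admissible $i$ satisfies $2^i=\Theta(\log N)$, which yields the lower bound. Almost surely $Z$ lies inside a cell. Its two immediate neighbors lie in that cell with probability tending to 1, and then $\rho=0$. □

With a fourth population the rate $1/m$ is lost, although ties still become uniformly rare.

**Theorem 4.2.** *For $s\ge4$ and $m\ge150$,*

$$\frac{\lfloor\log_{100}(m/150)\rfloor}{12m}\le\tau_s(m)\le4\left(\frac sm\right)^{2^{1-s}}.$$

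*The upper bound holds for all $s\ge2$ and $m\ge1$.*

**Proof.** Let $K=\lfloor\log_{100}(m/150)\rfloor$, which we may assume positive, and let $\varepsilon=5^{-K}$. Label $[-2^K,2^{K+1}]$ by using a fourth label on $[-2^K,\varepsilon]$, the function $\chi_K$ on $(\varepsilon,2^K)$, and 0 on the rest.

Each $z\in\{1,2,4,\dots,2^{K-1}\}$ is a $(z,\varepsilon)$-center of $\chi_K$. It is a $(2^K,\varepsilon)$-center of the new labeling. Indeed, if $t<z-\varepsilon$, then $t'<z$ and the old property applies. Otherwise $z-t$ has the fourth label and $z+t'$ does not.

After a translation, Lemma 4.1 applies with $L=3\cdot2^K$ and $N=6m\ge(10L/\varepsilon)^2$. With probability at least $1/2$, there are $K$ ranks with $\rho(a)\ge m$. Equation (1) gives the lower bound.

The upper bound is the cube argument of Erdős, Sárközy and Sós (1989), which we include in the local form needed. Assume $s<m$, since otherwise the bound is trivial. Suppose that among some $m$ consecutive ranks, the set $A_0$ of those with $\rho(a)\ge m$ has at least $4m(s/m)^{2^{1-s}}$ elements. We choose distinct $v_1,\dots,v_s\in\{1,\dots,m-1\}$ such that

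$$A_i=A_{i-1}\cap(A_{i-1}-v_i)\quad\text{satisfies}\quad|A_i|\ge|A_{i-1}|^2/(4m).$$

To see that this is possible, note that inductively $q=|A_{i-1}|\ge4s$ for $i\le s$. At least $\binom q2-(i-1)q\ge q^2/4$ pairs in $A_{i-1}$ then have a difference not used before, and we take the most frequent such difference as $v_i$.

For $x\in A_s$, the $s+1$ ranks $x,x+2v_1,\dots,x+2v_s$ have all pairwise midpoints in $A_0$ and all half-distances below $m$. They would need $s+1$ labels. This contradiction and Lemma 2.1 finish the proof. □

### Error rate and computational cost

For $m'>m$, the $m$-stage and $m'$-stage rules can disagree only when $\rho\ge m$. Their total probabilities of misclassification therefore differ by at most $\tau_s(m)$ at every sample size. For $s\le3$, a limit of $O(1/\epsilon)$ stages changes the error rate of the unlimited rule by at most $\epsilon$, whatever the mixture.

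The multivariate rule of Bagui and Pal (1995) applies the $m$-URNN rule to each of $p$ features. Their cost formula (32) charges $2mp$ comparisons per observation for this step. When each feature has a density, the expected charge is at most $2p\mu_s(m)$. This is at most $14p$ for two populations, and $O(p\log m)$ for three.

## 5. Conclusions

The finite-sample cost of the multistage rank rule depends on the number of populations in a way that its large-sample limit does not show. Under i.i.d. sampling from a mixture of densities, the expected number of stages is uniformly bounded exactly when $s=2$. The probability of $m$ consecutive ties is uniformly $O(1/m)$ exactly when $s\le3$. For $s=3$ the worst-case expected number of stages has order $\log m$.

The constant in Theorem 3.1 is very large, so that theorem identifies the order of growth without giving a practical numerical guarantee. The best constants in Theorems 2.1(ii) and 3.1, and the exact orders for $s\ge4$, are not determined here.
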